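# Sampling truncated Gaussians with bouncy dynamics: $\widetilde O(N^{5/2})$ arithmetic operations from a cold start, with polylogarithmic dependence on conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian distributions under linear inequality constraints are a main application of bouncy samplers. The number of bounces such a sampler needs, however, can grow without bound as the target becomes ill-conditioned. We show that this growth can be reduced to logarithmic factors. Consider a Gaussian in $d$ dimensions under $m$ linear constraints, and let $N=m+d$. Given an interior point, we sample it within total variation distance $\varepsilon$ using an expected $\widetilde O(N^{3/2})$ bounces, each costing $\widetilde O(N)$, and polylogarithmically many matrix factorizations and products. The hidden factors are powers of the logarithms of $N$, $1/\varepsilon$ and bounds on the scale and conditioning of the problem. In exact real arithmetic, the expected total cost is $\widetilde O(N^{5/2})$ with fast matrix multiplication and $\widetilde O(N^3)$ without it. The sampler never estimates the target's covariance. It learns only the mean distance to each constraint, and we prove that a vanishing barrier, simulated with one inertia variable per constraint, reveals these distances in polylogarithmically many rounds. The result covers probit posteriors, convex piecewise linear potentials and uniform distributions on polytopes.

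*Keywords:* Bayesian computation, entropy contraction, optimal transport, parameter constraints, preconditioning

## 1 Introduction

Binary, ordinal and censored observations of a latent Gaussian vector lead to a multivariate normal distribution restricted to a polyhedron. Sampling it is often the most expensive step of a Bayesian analysis. This has motivated a series of samplers whose trajectories bounce off the constraints (Pakman and Paninski, 2014; Nishimura et al., 2025). Chin and Nishimura (2024) place such methods in a general framework of *bouncy Hamiltonian dynamics*, in which a convenient surrogate flow is corrected by deterministic bounces. One of their two applications is a truncated Gaussian in 11,235 dimensions. They prove that the dynamics are valid for a broad class of surrogates. This leaves open how to choose the surrogate, and how cheap sampling can then be made.

Existing guarantees are of two kinds. Methods with cheap steps pay for poor conditioning. The bound of Ascolani et al. (2024) for the Gibbs sampler, for example, is proportional to a condition number. For exact Hamiltonian Monte Carlo (HMC), the bounce rate diverges as the polyhedron becomes thin. Methods that are insensitive to conditioning instead pay a high power of the dimension. When $m\asymp d$, Riemannian HMC has a bound of about $d^{5/3}$ steps on polytopes (Lee and Vempala, 2018), and Dikin walks have a bound of about $d^2$ steps on truncated Gaussians (Kook and Vempala, 2024). Each step solves linear systems with a new matrix. See also Gu et al. (2026) for a recent barrier-based localization method.

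One can also first transform the target to have nearly identity covariance. Jia et al. (2026) do this for convex bodies with $\widetilde O(d^{7/2})$ membership queries. Liu et al. (2026) use reflected dynamics to reach $\widetilde O(d^3)$ queries for general log-concave targets, and prove that this is optimal for rounding in their oracle model.

Our main result, Theorem 4.2, gives $\widetilde O(N^{5/2})$ arithmetic operations in total, where $N=m+d$. The count includes all preconditioning and warm-up from a given interior point. To our knowledge, when $m=O(d)$ this is the best bound among methods whose dependence on conditioning is polylogarithmic. It is smaller, with current algorithms, than the cost of $\sqrt N$ dense matrix factorizations. With classical linear algebra our cost is dominated by polylogarithmically many factorizations and products. In that setting, and up to logarithmic factors, restricting a Gaussian to an orthant adds nothing to the cost of sampling it by Cholesky factorization.

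The proof has two parts. The first is a deterministic bounce rule under which no collision is glancing. The resulting sampler contracts relative entropy by the factor $3/4$ per trajectory, whatever the constraints, and its bounces can be counted far from equilibrium. The contraction argument adapts the transport method of Lu (2026), which Monmarché and Wang (2026) and Mitra et al. (2026) developed for unconstrained randomized HMC. Eberle and Lörler (2026) proved $L^2$ rates for reflected dynamics.

The second part is the main new step. A good surrogate requires only the mean distance from the target to each constraint. These distances must be learned from samples, but a poor surrogate confines the samples and can hide large distances. We add a weak barrier to the target and show that hiding them then costs too much entropy. Each round of sampling halves the total underestimate. Annealing a barrier goes back to Lee and Vempala (2018) and Kook and Vempala (2024), following the cooling scheme of Cousins and Vempala (2018). Those schemes take many small steps. Our argument lets each parameter change by a factor of two at a time, so the surrogate is rebuilt only polylogarithmically often.

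Section 2 fixes the setting, and Sections 3 and 4 develop the two parts. Section 5 gives statistical consequences and Section 6 discusses limitations. Proofs are in the Supplement.

## 2 Background

### 2.1 Surrogates, inertia and exact simulation

Bouncy Hamiltonian dynamics split a potential into a surrogate and a remainder $U_{\rm dif}$. The position follows the surrogate's Hamiltonian flow. An inertia $\iota\ge0$, exponentially distributed at equilibrium, evolves so that the level $h=U_{\rm dif}(x)+\iota$ stays constant. A bounce occurs when $\iota$ reaches zero. The local version has one inertia for each factor of the target (Chin and Nishimura, 2024, Section 6.2). Each factor thus becomes a wall, a feature we use in Section 4.2.

For a standard Gaussian surrogate, the flow is
$$y_t=y_0\cos t+v_0\sin t,\qquad v_t=v_0\cos t-y_0\sin t. \tag{1}$$
Its hitting time of a hyperplane has a closed form (Pakman and Paninski, 2014). Suppose there are $p$ constraints in $\mathbb R^n$ and the Gram matrix of their normals is stored. A bounce that adds a multiple of one normal to $v$ then costs $O(p+n)$ operations, as in Chalkis et al. (2021). One maintains the inner products of $y$ and $v$ with all normals, finds the earliest hit, and adds a multiple of one Gram column.

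### 2.2 The target and the cost model

Our target is the probability density
$$\pi(x)\propto e^{-U(x)}\mathbf 1_K(x),\qquad U(x)=\tfrac12x^\top Qx+c^\top x,\qquad K=\{x\in\mathbb R^d:s_i(x)\ge0,\ i\le m\}. \tag{2}$$
Here $Q$ is positive semidefinite, and the *slacks* are $s_i(x)=a_i^\top x+s_i(0)$ with $\|a_i\|=1$. We place the origin at a given interior point. We assume that a number $\Lambda\ge\max(N,1/\varepsilon)$ is known such that
$$\Lambda^{-1}\le s_i(0)\le\Lambda,\qquad \|Q\|\le\Lambda,\qquad \|c\|\le\Lambda,\qquad \mathbb E_\pi\|x\|\le\Lambda. \tag{3}$$
The notation $\widetilde O$ hides fixed powers of $\log\Lambda$.

Real arithmetic, comparisons, square roots, exponential and trigonometric functions and their inverses, and uniform random draws have unit cost. We write $O(N^\omega)$ for the cost of matrix multiplication, and hence of inversion and Cholesky factorization (Bunch and Hopcroft, 1974). One may take $\omega=2.38$ (Coppersmith and Winograd, 1990).

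We use three standard facts. First, if $Y\ge0$ has a log-concave density and mean $\mu$, then (Barlow and Proschan, 1965, Chapter 2)
$$\mathbb P(Y\ge t\mu)\ge e^{-t}\ \ (0\le t\le1),\qquad \mathbb EY^k\le k!\,\mu^k,\qquad \mathbb Ee^{Y/(2\mu)}\le2. \tag{4}$$
Second, if $X$ has density proportional to $e^{-V}$ on a convex subset of $\mathbb R^n$ and $V$ is convex, then dilation about a minimizer gives
$$\mathbb Ee^{t\{V(X)-\min V\}}\le(1-t)^{-n}\ \ (0<t<1),\qquad \mathbb EV(X)\le\min V+n. \tag{5}$$
Third, the Donsker–Varadhan inequality states that
$$\mathbb E_\mu f\le \mathrm{KL}(\mu\,\|\,\nu)+\log\mathbb E_\nu e^f. \tag{6}$$

## 3 Bouncy dynamics without glancing collisions

### 3.1 Constructing the dynamics

Let $P\subset\mathbb R^n$ be a polyhedron with nonempty interior. Let $\gamma$ be the standard Gaussian distribution, let $\gamma_P$ be its normalized restriction to $P$, and put $\Pi=\gamma_P\otimes\gamma$.

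A glancing specular reflection costs as much as any other but barely changes the velocity. This makes bounces hard to count away from equilibrium, so we change the rule. Suppose the flow (1) reaches a facet with inward unit normal $a$ at normal speed $w=-a^\top v>0$. We set
$$v\gets v+(w+w')a,\qquad\text{where } w'>0 \text{ solves } e^{-w^2/2}+e^{-w'^2/2}=1. \tag{7}$$
One of $w,w'$ is at least $\sqrt{2\log2}$, so **every bounce has $w+w'>1$**. The freedom to alter the normal speed while preserving its Rayleigh law is used by Michel et al. (2020). Rule (7) is a deterministic way of doing so.

**Theorem 3.1.** *The dynamics defined by (1) and (7) exist for all time from $\Pi$-almost every state, with finitely many bounces in each bounded interval. They are time-reversible and preserve $\Pi$.*

The proof is in Supplement A.

> **Algorithm 1: one iteration from position $y$.**
>
> 1. Draw $v\sim\gamma$ and $T\sim\mathrm{Exp}(1)$ independently.
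> 2. Follow (1) and (7) for time $T$, and return the position.

### 3.2 Convergence and cost from a cold start

**Theorem 3.2.** *Let $\mathrm{KL}(\mu\,\|\,\gamma_P)<\infty$, and let $\mu'$ be the law after one iteration of Algorithm 1 from $\mu$. Then*
$$\mathrm{KL}(\mu'\,\|\,\gamma_P)\le\tfrac34\,\mathrm{KL}(\mu\,\|\,\gamma_P).$$

The shape of $P$ thus has no effect on this rate. It does affect the cost of an iteration.

**Theorem 3.3.** *Suppose $P$ contains the ball with center $y^\circ$ and radius $\rho\le1$. Put*
$$\Delta=\tfrac12\|y^\circ\|^2-\min_P\tfrac12\|y\|^2,\qquad H=\Delta+2n\log(2n/\rho).$$
*Start Algorithm 1 uniformly in this ball. After $k$ iterations, the relative entropy with respect to $\gamma_P$ is at most $(3/4)^kH$. Each iteration has at most $15H/\rho$ bounces in expectation.*

Both proofs are in Supplement B. To obtain $\widetilde O(N^{3/2})$ bounces, we need surrogates with $\Delta=\widetilde O(N)$ and $1/\rho=\widetilde O(\sqrt N)$.

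## 4 The self-scaling bouncy sampler

### 4.1 A surrogate built from mean slacks

Enlarge $\Lambda$ so that $\Lambda=2^\ell$, where the integer $\ell$ exceeds a sufficiently large absolute constant. We call a quantity *negligible* if it is $O(e^{-c_0\ell^2})$ for an absolute $c_0>0$. Multiplication by a fixed power of $\Lambda$ preserves this property.

Append the constraints $|x_k|\le\Lambda^3$. By Markov's inequality, this changes the target by at most $\Lambda^{-2}$ in total variation. From now on $K$ and $\pi$ include these constraints, and there are $M=m+2d\le2N$ slacks. On $K$ we have
$$\|x\|^2\le\Lambda^7,\qquad s_i\le\Lambda^4,\qquad \max_KU-\min_KU\le\Lambda^9. \tag{8}$$

The sampler keeps a short list $\mathcal X$ of interior points of $K$. Let $r$ be their average, and define
$$R_i=\sum_{x\in\mathcal X}s_i(x),\qquad G_R(x)=\frac1{2\sigma^2}\sum_{i=1}^M\Big(\frac{s_i(x)}{R_i}-\theta\Big)^2,\qquad \theta=\ell^2,\quad \sigma^2=M\ell^5. \tag{9}$$

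Consider the surrogate $U+G_R$. In the norm given by its Hessian, the ball of radius $1/(\sigma|\mathcal X|)$ about $r$ lies in $K$. This is the radius that Theorem 3.3 needs. If also $R_i\gtrsim\mathbb E_\pi s_i$ for every $i$, then (4) gives $G_R\le1$ outside a set of negligible probability, and one rejection step removes $G_R$. The task is therefore to find a short list whose slacks dominate the mean slacks.

### 4.2 Learning the slacks with a barrier

We use a bounded, piecewise linear analogue of the logarithmic barrier:
$$b(s)=\sum_{k=-20\ell}^{4\ell}(1-s/2^k)^+,\qquad B(x)=\sum_{i=1}^Mb\{s_i(x)\}.$$
For $s\ge0$ we have $0\le b(s)\le L$, where $L=24\ell+1$.

Define $V_j=U_j+\tau_jB$ and $\pi_j\propto e^{-V_j}\mathbf 1_K$ for $j=0,\dots,J$. The pairs $(U_j,\tau_j)$ run through three phases:

1. $(\lambda\|x\|^2,1)$, with $\lambda$ halving from $\Lambda^4$ to $\Lambda^{-9}$.
2. $(\beta U,1)$, with $\beta$ doubling from $\Lambda^{-9}$ to $1$.
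3. $(U,\tau)$, with $\tau$ halving from $1/2$ until $\tau\le1/(ML)$ for the first time.

Thus $J=O(\ell)$, and $\tau_jML\ge1/2$ for every $j$. Write $\mu_{j,i}=\mathbb E_{\pi_j}s_i$.

To simulate the barrier, give its $i$th factor an inertia $\iota_i$, with level $h_i=\tau_jb(s_i)+\iota_i$. In the local dynamics of Chin and Nishimura (2024), these levels are fixed during a trajectory. We let them move as additional position coordinates. The augmented potential and domain are
$$\mathcal U(x,h)=U_j(x)+G_R(x)+\sum_{i=1}^M\Big(h_i+\frac{h_i^2}{2\sigma^2}\Big),\qquad x\in K,\quad h_i\ge\tau_jb\{s_i(x)\}. \tag{10}$$

On $[0,\infty)$ the function $b$ is a maximum of $L+1$ affine functions. The domain is therefore a polyhedron with $O(M\ell)$ constraints. The Hessian of $\mathcal U$ is positive definite, because the constraint normals span $\mathbb R^d$. After a Cholesky factorization and a translation, (10) is a target for Algorithm 1. Let $\nu_{j,R}$ be its $x$-marginal.

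We measure how far $R$ underestimates the mean slacks by
$$q_i=\mu_{j,i}/R_i,\qquad \Psi_j(R)=\sum_{i=1}^Mq_i\,\mathbf 1\{q_i>64\}.$$

**Theorem 4.1.** *Suppose $q_i\le8\tau_jML$ for every $i$. Draw $\ell^2$ independent points from $\nu_{j,R}$, and let $S_i$ be the sum of their $i$th slacks.*

*(a) Except with negligible probability, $\Psi_j(R+S)\le\Psi_j(R)/2$.*

*(b) If $\Psi_j(R)=0$, then $\nu_{j,R}\le2\pi_j$. Moreover, except with negligible probability, $S_i\ge\mu_{j,i}$ for all $i$.*

The proof is in Supplement C. It rests on a comparison of two entropy costs. The surrogate can spend about $q_i^2/\sigma^2$ on confining slack $i$, while the barrier charges about $\tau_jq_i$ for keeping it confined. The charge dominates when $q_i\ll\tau_j\sigma^2$. One step along the path multiplies a mean slack by at most $8\tau_jML$, so the same choice $\sigma^2=\widetilde O(M)$ works at every barrier strength.

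### 4.3 The sampler and its complexity

To *draw* from $\nu_{j,R}$, take the ball with center $(r,(L+1)\mathbf 1)$ and radius $\rho=1/(\sigma|\mathcal X|)$ in the Hessian norm of $\mathcal U$. Start uniformly in this ball, run $\ell^2$ iterations of Algorithm 1, and keep the $x$-component. Draws from the density proportional to $e^{-U-G_R}\mathbf 1_K$ are made in the same way, with no $h$-coordinates.

> **Algorithm 2: the self-scaling bouncy sampler.**
>
> 1. Set $\mathcal X=\{0\}$. Recompute $r$ and $R$ whenever $\mathcal X$ changes.
> 2. For $j=0,\dots,J$:
>    - Repeat $3\ell$ times: draw $\ell^2$ points from $\nu_{j,R}$, then append them to $\mathcal X$.
>    - Draw $\ell^2$ further points from $\nu_{j,R}$, then replace $\mathcal X$ by these points.
> 3. Draw $x$ from the density proportional to $e^{-U-G_R}\mathbf 1_K$. Return it with probability $\min\{1,e^{G_R(x)-1}\}$. Otherwise repeat this step.

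**Theorem 4.2 (Main result).** *For every target (2) satisfying (3), Algorithm 2 returns a point whose law is within $\varepsilon$ of the target in total variation. It builds $O(\log^2\Lambda)$ surrogates and makes $\widetilde O(N^{3/2})$ bounces in expectation. In the model of Section 2.2, its expected cost is*
$$\widetilde O(N^{5/2}+N^\omega).$$
*This is $\widetilde O(N^{5/2})$ with fast matrix multiplication.*

The proof is in Supplement D.

## 5 Applications

### 5.1 Truncated normals and probit models

Suppose $Q\succeq\Lambda^{-1}I$ and the first three bounds in (3) hold. By (5), $\mathbb E_\pi U\le d$, which gives $\mathbb E_\pi\|x\|\le4\Lambda^2$. The moment condition then holds after replacing $\Lambda$ by a fixed power.

For $N(\mu,\Sigma)$ restricted to an orthant, the vector of prescribed signs is an interior point. Theorem 4.2 gives an expected cost of $\widetilde O(d^{5/2})$. The quantities $\|\mu\|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $1/\varepsilon$ enter only through logarithms, and no lower bound on the orthant's probability is assumed. This is the form of the latent-trait update in the phylogenetic probit model studied by Chin and Nishimura (2024).

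Next consider probit regression with $n$ observations, $p$ coefficients and a nondegenerate Gaussian prior. The coefficients and latent responses are jointly Gaussian under $n$ sign constraints (Albert and Chib, 1993). A posterior draw therefore costs $\widetilde O\{(n+p)^{5/2}\}$ for every response vector. The logarithms now involve the norms of the design matrix and of the prior mean, covariance and precision. The bound includes separated data and highly imbalanced data, on which data augmentation can mix slowly (Johndrow et al., 2019).

### 5.2 Piecewise linear potentials and polytopes

Suppose we add to $U$ a sum of terms $W_k$, each a maximum of affine functions with coefficients bounded by $\Lambda$, and that the resulting target satisfies (3). Introduce a coordinate $u_k\ge W_k(x)$ with potential $u_k$ for each term. The joint law has the form (2), and its $x$-marginal is the desired target. Centered at $x=0$ and $u_k=W_k(0)+1$, it satisfies (3) with a fixed power of $\Lambda$. Theorem 4.2 applies with $N$ increased by the total number of affine pieces. This covers the Bayesian lasso, fused lasso and quantile regression with fixed scale parameters.

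Finally, take $U=0$. A polytope with $m$ facets, lying between given concentric balls, can be sampled almost uniformly in $\widetilde O(m^{5/2})$ expected operations. The ratio of the radii enters only through logarithms.

## 6 Discussion

### 6.1 Scope of the result

Theorem 4.2 is a complexity bound in exact arithmetic. We have not analyzed round-off error. The logarithmic factors are large, and we make no claim about practical speed. In particular, the method uses dense factorizations, which Chin and Nishimura (2024) avoid in their example by exploiting tree structure. When $m\gg d$, methods with a milder dependence on $m$ may be cheaper. Curved constraints and smooth nonquadratic likelihoods, including the logistic likelihood, are not covered.

### 6.2 The remaining square root

The surrogate treats every constraint as equally important. Nearly redundant constraints can then leave the target with width about $\sqrt N$ in the rescaled coordinates, and this accounts for the size of $\sigma$. Weighting constraints by how often they are hit might remove this factor. Whether the cost can be reduced to $\widetilde O(N^\omega)$ remains open.

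---

# Supplement

## A Proof of Theorem 3.1

We follow the usual construction of billiard flows (Cornfeld et al., 1982, Chapter 6). Let $\Gamma_-$ and $\Gamma_+$ be the states with $y$ in the relative interior of a facet and with $a^\top v<0$ and $a^\top v>0$, respectively. Equip them with the finite flux measure
$$\mathcal F(dy\,dv)=|a^\top v|\,\Pi(y,v)\,S(dy)\,dv,$$
where $\Pi(y,v)$ is the density of $\Pi$ and $S$ is surface measure.

Under $\mathcal F$, the normal speed has conditional density $we^{-w^2/2}$, so $e^{-w^2/2}$ is uniform on $(0,1)$. Rule (7) replaces this variable by its complement, and fixes the position and tangential velocity. It is therefore an $\mathcal F$-preserving bijection from $\Gamma_-$ to $\Gamma_+$. Since $w\mapsto w'$ is an involution, the dynamics are time-reversible.

The free flow (1) is a rotation of $\mathbb R^{2n}$. Parametrize states just before or after a collision by the boundary state and the time to or from the collision. The Jacobian is $|a^\top v|$, so in these coordinates $\Pi$ equals $\mathcal F\otimes dt$.

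Free trajectories that meet a face of codimension two, or touch a facet tangentially, are swept out by sets of dimension at most $2n-2$. They form a $\Pi$-null set, and so leave the boundary from an $\mathcal F$-null set. By induction on the number of bounces, almost every trajectory avoids these situations.

The same induction shows that the map from the initial state to the time and incoming state of the $k$th bounce is injective. It carries $\Pi$, on its domain, to the restriction of $dt\otimes\mathcal F$ to its image. The images for different $k$ are disjoint, since a trajectory can be recovered by running backward. The expected number of bounces in $[0,t]$ is thus at most $t\mathcal F(\Gamma_-)<\infty$. Bounces almost surely do not accumulate.

Finally, the time-$t$ map is injective, and it preserves measure on each set of states having exactly $k$ bounces. The image of $\Pi$ is therefore at most $\Pi$. Both are probability measures, so they are equal. ∎

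## B Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Start the dynamics from $\mu\otimes\gamma$. Put $E=\mathrm{KL}(\mu\,\|\,\gamma_P)$ and $E'=\mathrm{KL}(\mu'\,\|\,\gamma_P)$. Let $\mathcal I$ be the expected relative entropy, with respect to $\gamma$, of the law of $v_T$ given $y_T$. Theorem 3.1 and the chain rule give
$$E'+\mathcal I\le E. \tag{11}$$
By (6), the second moments of $(y_t,v_t)$ are bounded uniformly in $t$.

Let $D$ be the intersection of $P$ with a large closed ball. By Brenier (1991), the gradient of a convex function $\varphi$ carries $\mu'$ to $\gamma_P(\cdot\mid D)$. We may take
$$\varphi(y)=\sup_{p\in D}\{p^\top y-\varphi^*(p)\},$$
which is Lipschitz on $\mathbb R^n$. Put $\xi(y)=\nabla\varphi(y)-y$, and let $\nabla^2\varphi$ be the Hessian in the sense of Alexandrov. The Monge–Ampère identity holds $\mu'$-almost everywhere (McCann, 1997, Theorem 4.4). Here it reads
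$$\log\det\nabla^2\varphi=\log\frac{d\mu'}{d\gamma_P}+y^\top\xi+\tfrac12\|\xi\|^2+\log\gamma_P(D). \tag{12}$$

Along a trajectory, consider $\psi(t)=\varphi(y_t)-\|y_t\|^2/2$. It is a supremum over $p\in D$ of the functions $-\|y_t-p\|^2/2$, each shifted by a constant. At a bounce, the derivative $(p-y_t)^\top v_t$ of such a function jumps by
$$(w+w')\,a^\top(p-y_t)\ge0,$$
because $p\in P$. Between bounces, its second derivative is bounded on compact time intervals, uniformly in $p$. Hence on each compact interval, $\psi(t)+Ct^2$ is convex for some $C$. The singular part of $\psi''$ is therefore nonnegative.

Each $y_t$ has a density. Almost surely, $\varphi$ is thus twice differentiable at $y_t$ for $t=0$ and for almost every $t$. At those times,
$$\psi'=v^\top\xi,\qquad \psi''=F(y,v):=v^\top(\nabla^2\varphi-I)v-y^\top\xi.$$
It follows that
$$v_T^\top\xi(y_T)-v_0^\top\xi(y_0)\ge\int_0^TF(y_t,v_t)\,dt.$$
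The term at time zero has mean zero. The function $F$ is bounded below by the integrable function $-\|v\|^2-y^\top\xi$. Since $T$ is an independent unit exponential, taking expectations gives
$$\mathbb EF(y_T,v_T)\le\mathbb E\,v_T^\top\xi(y_T). \tag{13}$$

Now apply (6) conditionally on $y_T$, first to $-\frac12v^\top(\nabla^2\varphi-I)v$ and then to $v^\top\xi$. With all quantities evaluated at time $T$, the two Gaussian integrals give
$$\mathbb E\,v^\top(\nabla^2\varphi-I)v\ge\mathbb E\log\det\nabla^2\varphi-2\mathcal I,\qquad \mathbb E\,v^\top\xi\le\mathcal I+\tfrac12\mathbb E\|\xi\|^2.$$
Substitute these bounds and (12) into (13). The terms in $\xi$ cancel, leaving
$$E'+\log\gamma_P(D)\le3\mathcal I.$$
Let $D$ increase to $P$ and use (11). We obtain $E'\le3(E-E')$. ∎

**Proof of Theorem 3.3.** Let $y^*$ minimize $\|y\|$ on $P$, and put $W(y)=(\|y\|^2-\|y^*\|^2)/2$. On $P$ we have $W(y)\ge\|y-y^*\|^2/2$. Hence $\int_Pe^{-W}\le(2\pi)^{n/2}$.

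The initial ball has volume at least $(2\rho/\sqrt n)^n$, and the average of $W$ over it is at most $\Delta+1/2$. The initial relative entropy is therefore at most $H$. Theorem 3.2 gives the first claim.

At every time during an iteration, the law of $(y,v)$ has relative entropy at most $H$ with respect to $\Pi$. Apply (6) to $\|v\|^2/4$ and to $W/2$. Using (5) and $H\ge2n\log2$, we find
$$\mathbb E\|v\|^2\le5H,\qquad \mathbb EW\le3H,\qquad \mathbb E\|y-y^\circ\|^2\le4\,\mathbb EW+4\Delta\le16H.$$

Let $A(t)=(y^\circ-y_t)^\top v_t$. Between bounces, convexity of $W$ gives
$$A'=-\|v\|^2+y^\top(y-y^\circ)\ge-\|v\|^2+W(y)-W(y^\circ)\ge-\|v\|^2-\Delta.$$
At a bounce, $A$ increases by $(w+w')\,a^\top(y^\circ-y)\ge\rho$. The number $\mathcal N$ of bounces before time $T$ therefore satisfies
$$\rho\,\mathcal N\le A(T)-A(0)+\int_0^T(\|v_t\|^2+\Delta)\,dt.$$
Here $\mathbb EA(0)=0$, and $\mathbb EA(T)\le9H$ by Cauchy–Schwarz. The integral has mean at most $6H$. ∎

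## C Proof of Theorem 4.1

We use Lemmas C.1 and C.2, proved below. Write $\tau=\tau_j$ and $z_i(x)=s_i(x)/R_i$. Define
$$G^+(x)=\frac1{2\sigma^2}\sum_i\{(z_i(x)-\theta)^+\}^2,\qquad \pi'\propto e^{-G^+}\pi_j.$$

*Step 1: $\nu_{j,R}$ is close to $\pi'$.* Integrate (10) over $h$. The density of $\nu_{j,R}$ with respect to $\pi'$ is proportional to
$$\exp\Big[-\frac1{2\sigma^2}\sum_i\{(\theta-z_i)^+\}^2\Big]\ \prod_i\mathbb E\exp\Big[-\frac{\{\tau b(s_i)+\iota\}^2}{2\sigma^2}\Big],\qquad \iota\sim\mathrm{Exp}(1).$$
This is at most one. By Jensen's inequality it is at least
$$\exp\Big[-\frac{M\{\theta^2+(L+2)^2\}}{2\sigma^2}\Big]\ge0.99.$$
Consequently,
$$0.99\,\pi'\le\nu_{j,R}\le\pi'/0.99. \tag{14}$$

*Step 2: an upper bound on relative entropy.* We have
$$\mathrm{KL}(\pi_j\,\|\,\pi')=\mathbb E_{\pi_j}G^++\log\mathbb E_{\pi_j}e^{-G^+}\le\mathbb E_{\pi_j}G^+.$$
Under $\pi_j$, the variable $z_i$ is nonnegative and log-concave with mean $q_i$. If $q_i\le64$, its contribution to $\mathbb E_{\pi_j}G^+$ is negligible, by (4) and $\theta=\ell^2$. For the other indices, (4) and the hypothesis give
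$$\mathbb E_{\pi_j}z_i^2\le2q_i^2\le16\tau ML\,q_i.$$
Thus, for a negligible $\delta$,
$$\mathrm{KL}(\pi_j\,\|\,\pi')\le\mathbb E_{\pi_j}G^+\le\frac{8\tau L}{\ell^5}\Psi_j(R)+\delta. \tag{15}$$

*Step 3: a lower bound from the barrier.* Call an index $i$ *confined* if $q_i>64$ and $\pi'(z_i\le3)\ge3/4$. Couple $X\sim\pi_j$ and $X'\sim\pi'$ as in Lemma C.2, with $V=V_j+G^+$.

Fix a confined index, and let $t_i$ be the power of two in $(3R_i,6R_i]$. By Lemma C.1(c) and the hypothesis,
$$R_i\ge\Lambda^{-14}/(8ML)\ge\Lambda^{-16}.$$
Also $6R_i\le\mu_{j,i}\le\Lambda^4$. Hence $(1-s_i/t_i)^+$ is one of the summands of $B$.

By (4), $\mathbb P\{z_i(X)\ge q_i/4\}\ge3/4$. Whatever the dependence between $X$ and $X'$, the event
$$z_i(X')\le3,\qquad z_i(X)\ge q_i/4$$
therefore has probability at least $1/2$. On this event $s_i(X')<t_i$, and the Bregman divergence of the summand at $(X,X')$ equals
$$\{s_i(X)/t_i-1\}^+\ge q_i/24-1\ge q_i/48.$$
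Bregman divergences are additive, and they are nonnegative for convex functions. Lemma C.2 now gives
$$\frac{\tau}{96}\sum_{i\text{ confined}}q_i\le\mathrm{KL}(\pi_j\,\|\,\pi'). \tag{16}$$

*Step 4: proof of (a).* Adding $S$ cannot increase any $q_i$, so the claim is trivial if $\Psi_j(R)=0$. Otherwise $\Psi_j(R)>64$. Since $\tau\ge1/(2ML)$, the ratio $\delta/\tau$ is negligible. For large $\ell$, (15) and (16) then give
$$\sum_{i\text{ confined}}q_i\le\tfrac14\Psi_j(R).$$

If $q_i>64$ and $i$ is not confined, then (14) gives $\nu_{j,R}(z_i>3)\ge1/5$. Except with probability $M(4/5)^{\ell^2}$, every such index has $S_i\ge3R_i$, so its ratio $q_i$ falls by a factor of at least four. On that event,
$$\Psi_j(R+S)\le\tfrac14\Psi_j(R)+\tfrac14\Psi_j(R).$$

*Step 5: proof of (b).* If $\Psi_j(R)=0$, then (15) and Jensen's inequality give $\pi'\le e^\delta\pi_j$. In particular, the total variation distance between $\pi'$ and $\pi_j$ is negligible. By (14), $\nu_{j,R}\le2\pi_j$.

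By (4), $\pi_j(s_i\ge\mu_{j,i})\ge1/e$, so $\nu_{j,R}(s_i\ge\mu_{j,i})\ge1/3$. Except with probability $M(2/3)^{\ell^2}$, each of these events occurs for at least one sampled point. ∎

**Lemma C.1.** *Put $g_j=U_j-\min_KU_j$. For all $i$ and $j$:*

*(a) $\mathbb E_{\pi_j}g_j\le2ML$.*

*(b) $\mu_{0,i}\le2s_i(0)$, and $\mu_{j,i}\le8\tau_jML\,\mu_{j-1,i}$ for $j\ge1$.*

*(c) $\mu_{j,i}\ge\Lambda^{-14}$.*

*Proof.* Part (a) follows from (5), since $0\le\tau_jB\le ML$ and $d\le M$.

For (b), part (a) gives $\Lambda^4\,\mathbb E_{\pi_0}\|x\|^2\le2ML\le\Lambda^2$. Thus $\mathbb E_{\pi_0}\|x\|\le\Lambda^{-1}\le s_i(0)$, which proves the first claim. For $j\ge1$, adding the reverse divergence gives
$$\mathrm{KL}(\pi_j\,\|\,\pi_{j-1})\le\mathbb E_{\pi_{j-1}}(V_j-V_{j-1})-\mathbb E_{\pi_j}(V_j-V_{j-1}).$$
The right side is bounded as follows:

- In the first phase, it is at most $\mathbb E_{\pi_j}g_j$.
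- At the passage to the second phase, it is at most $2$, by (8).
- In the second phase, it is at most $\mathbb E_{\pi_{j-1}}g_{j-1}$.
- Whenever $\tau$ is halved, it is at most $\tau_jML$.

In every case it is at most $2\tau_jML$. Apply (6) to $s_i/(2\mu_{j-1,i})$ and use (4). Since $\tau_jML\ge1/2$,
$$\mu_{j,i}/\mu_{j-1,i}\le2(2\tau_jML+\log2)\le8\tau_jML.$$

For (c), let $\eta=\Lambda^{-12}$. By (8), the oscillation of $V_j$ on $K$ is at most $2\Lambda^{11}$. Convexity gives $V_j\{(1-\eta)x\}\le V_j(x)+2/\Lambda$. Hence
$$\pi_j\{(1-\eta)K\}\ge(1-\eta)^de^{-2/\Lambda}\ge1/2.$$
On $(1-\eta)K$ we have $s_i\ge\eta s_i(0)\ge\Lambda^{-13}$. ∎

The next lemma is a known transport inequality; see Bobkov and Ledoux (2000) for inequalities of this form. We include a proof because our potential is not smooth.

**Lemma C.2.** *Let $\nu\propto e^{-V}$ on a convex body, where $V$ is convex and Lipschitz. Let $\mathrm{KL}(\mu\,\|\,\nu)<\infty$. There is a coupling of $X\sim\mu$ and $X'\sim\nu$ such that the Bregman divergence satisfies*
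$$\mathbb E\big[V(X)-V(X')-\nabla V(X')^\top(X-X')\big]\le\mathrm{KL}(\mu\,\|\,\nu).$$

*Proof.* Take the optimal coupling for quadratic cost, and let $\mu_t$ be the law of $X_t=(1-t)X'+tX$. The function $t\mapsto\int\mu_t\log\mu_t$ is convex (McCann, 1997, Theorem 2.2). Therefore
$$0\le\mathrm{KL}(\mu_t\,\|\,\nu)\le t\,\mathrm{KL}(\mu\,\|\,\nu)-\mathbb E\big[(1-t)V(X')+tV(X)-V(X_t)\big].$$
Divide by $t$ and let $t\downarrow0$. The function $V$ is almost surely differentiable at $X'$, and dominated convergence applies. ∎

## D Proof of Theorem 4.2

*Accuracy of individual draws.* Fix a list $\mathcal X$ produced by the algorithm. It has $O(\ell^3)$ points, almost surely all interior.

Consider a displacement whose norm, in the Hessian of $\mathcal U$, is at most $\rho=1/(\sigma|\mathcal X|)$. It changes $s_i$ by at most $R_i/|\mathcal X|=s_i(r)$, and it changes $h_i$ by at most one. The starting ball in Section 4.3 therefore lies in the domain (10).

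On that domain $\mathcal U\ge\min_KU_j$. At the center of the ball,
$$\mathcal U\{r,(L+1)\mathbf 1\}-\min_KU_j\le g_j(r)+M(L+1)+1. \tag{17}$$
Theorem 3.3 thus applies with
$$H\le g_j(r)+O(M\ell),\qquad 1/\rho=\widetilde O(\sqrt M). \tag{18}$$
The same bounds hold in step 3 of the algorithm, with $j=J$.

Since $g_j\le\Lambda^{11}$ on $K$, Pinsker's inequality shows that $\ell^2$ iterations give negligible total variation error. This holds conditionally on the entire past, and each draw uses fresh randomness. We may therefore couple all $O(\ell^4)$ draws in step 2 with exact draws, except with negligible probability.

*The slacks are learned.* We claim that, except with negligible probability, every stage $j$ ends with $R_i\ge\mu_{j,i}$ for all $i$.

By induction and Lemma C.1(b), stage $j$ starts with $q_i\le8\tau_jML$. Appending points preserves this bound. Initially $\Psi_j\le8M^2L\le\Lambda^3$. After $3\ell$ rounds, Theorem 4.1(a) gives $\Psi_j\le1$, which forces $\Psi_j=0$. Theorem 4.1(b) then proves the claim for the replacement list. A union bound over the $O(\ell^2)$ rounds completes the induction.

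*Accuracy of the output.* Since $0\le\tau_JB\le1$, we have $\pi\le e\,\pi_J$. On the event just established, $\mathbb E_\pi s_i\le3R_i$ for all $i$. If every $s_i/R_i\le2\theta$, then
$$G_R\le M\theta^2/(2\sigma^2)\le1.$$
By (4), $\pi(G_R>1)$ is therefore negligible.

With exact draws in step 3, the output has density proportional to $\pi\min(1,e^{1-G_R})$. Its distance from $\pi$ is at most $\pi(G_R>1)$. The acceptance probability is always at least $1/e$, so approximate draws add only negligible error. Including the effect of the box, the total error is at most $\Lambda^{-2}$ plus a negligible term. This is at most $1/\Lambda\le\varepsilon$.

*The number of bounces.* By (18), it remains to bound $\mathbb Eg_j(r)$. At the start of stage $0$ it is zero.

For $j\ge1$, Theorem 4.1(b) and Lemma C.1(a) show that each point $X$ retained from stage $j-1$ satisfies
$$\mathbb Eg_{j-1}(X)\le5ML.$$
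The exceptional events contribute negligibly, because $g_{j-1}\le\Lambda^{11}$. In every phase $g_j\le2g_{j-1}+1$ on $K$. Each point in the starting list of stage $j$ thus has $\mathbb Eg_j(X)=O(ML)$.

Within a stage, apply (5) to $\mathcal U$ in dimension $d+M$, and use (17) and $\mathcal U\ge U_j$. A new draw satisfies
$$\mathbb E\{g_j(X)\mid\text{past}\}\le g_j(r)+3ML.$$
By convexity, $g_j(r)$ is at most the average of $g_j$ over the list. Induction over the $3\ell$ rounds gives $\mathbb Eg_j(r)=O(ML\ell)$ throughout. The list used in step 3 obeys the same bound, since it is retained from stage $J$.

By Theorem 3.3, each trajectory therefore has $\widetilde O(M^{3/2})$ bounces in expectation. Step 2 uses $O(\ell^6)$ trajectories. Given the list, step 3 uses at most $e$ independent trials in expectation, each consisting of $\ell^2$ trajectories. The expected total is $\widetilde O(N^{3/2})$ bounces.

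*Arithmetic cost.* The list changes $O(\ell^2)$ times. After each change we form and factor the Hessian, transform the $O(M\ell)$ constraints, and compute their Gram matrix. This costs $\widetilde O(N^\omega)$. Starting a trajectory costs $\widetilde O(N^2)$, and each bounce costs $\widetilde O(N)$ by Section 2.1. The expected total cost is $\widetilde O(N^{5/2}+N^\omega)$. ∎
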